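# A Constant-Factor Solvability Criterion and a Dimension-Free Iteration for $AXB=C$ with Two-Sided Bounds on $DXE$ and Gaussian Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $AXB=C$ under entrywise bounds $F\le DXE\le H$, where $DXE$ is $s\times t$. We assume that $D$ and $E$ are independent Gaussian matrices and that $A$ and $B^T$ are arbitrary with nullities at least $\gamma s$ and $\gamma t$. A model with Gaussian $A,B$ and identity $D,E$ is also covered. Outside an event of probability exponentially small in $\min(s,t)$, two results hold for all consistent right-hand sides at once, with constants depending only on $\gamma$. First, the minimum of $\|DXE-F\|_\infty$ subject to $AXB=C$ is given, up to a constant factor, by a closed formula in Moore-Penrose inverses. Second, if the bounds can be met with a margin that is a fixed fraction of their largest width, the iteration of Huang and Ma converges linearly at a rate independent of the dimensions. Run with tightened bounds, it gives an exact solution after $O(\log st)$ matrix products. The proofs also yield a real $\ell_1$ form of the product expansion theorem for random tensor codes, and uniform recovery of matrices with sparse rows and columns from Gaussian sketches of proportional size.

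## 1. Introduction

This paper concerns the system

$$AXB=C,\qquad F\le DXE\le H, \tag{1}$$

and its one-sided form

$$AXB=C,\qquad DXE\ge F. \tag{2}$$

Here $A\in R^{p\times m}$, $B\in R^{n\times q}$, $C\in R^{p\times q}$, $D\in R^{s\times m}$, $E\in R^{n\times t}$, and $F,H\in R^{s\times t}$ are given, $X\in R^{m\times n}$ is unknown, and inequalities are entrywise. Stacking $D$ on $-D$ and $F$ on $-H$ turns (1) into an instance of (2).

For the equation alone, Penrose (see [1]) gave a solvability test and a solution that need only a few matrix products. Inequality constraints were added to $AX=B$ by Peng et al. (see [2]) and Li et al. (see [3]). Huang and Ma (see [4]) treated (2) by an iteration related to least squares methods for linear inequalities (see [5, 6]). Their solvability test requires the optimum of a quadratic program, and their convergence theorem gives no rate. Linear convergence follows from Hoffman's bound (see [7, 8]). However, if all dimensions are of order $N$, the iteration can need order $N^2$ steps to halve the error, even when the bounds hold with a wide margin (see Example 17).

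It is therefore natural to ask whether the constrained problem, like the equation, has an explicit solvability test and can be solved with few matrix products. Fix $\gamma\in(0,1)$. We call the coefficients *$\gamma$-generic* in either of the following cases, where "Gaussian" means that the entries are independent $N(0,1)$ variables.

* **(G1)** $D$ and $E$ are independent and Gaussian. $A$ and $B$ are any fixed matrices with $\dim\ker A\ge\gamma s$ and $\dim\ker B^T\ge\gamma t$.
* **(G2)** $D$ and $E$ are identity matrices. $A$ and $B$ are independent and Gaussian, with $p\le(1-\gamma)m$ and $q\le(1-\gamma)n$.

For such coefficients we prove the following, with probability at least $1-Ke^{-c\min(s,t)}$ and with constants depending only on $\gamma$. The matrices $C$, $F$, and $H$ may be chosen after the coefficients are drawn, provided that $AXB=C$ is consistent.

* There is an explicit quantity $\Phi$ such that $AXB=C$, $\|DXE-F\|_\infty\le\sigma$ is unsolvable for $\sigma<\Phi$ and solvable for $\sigma\ge K\Phi$ (Theorem 9).
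* Suppose that $H-F\le\omega$ and that some solution of (1) meets the bounds with margin $\eta>0$. Then the iteration of [4] contracts by the factor $1-c(\eta/\omega)^6$. For fixed $\omega/\eta$, an exact solution costs $O(N^3\log N)$ operations, where $N$ is the largest dimension (Theorem 14). The same cost is attained for (2) when it has a solution whose slack lies between $\eta$ and $\omega-\eta$ (Remark 15).

For vector problems, results of this kind come from Kashin's theorem on random subspaces (see [9]) and the truncation algorithm of Lyubarskii and Vershynin (see [10]). Kashin's property passes to a tensor product $U\otimes V$ (see [11]), and this already gives the criterion in case (G2). When $D$ and $E$ are tall, the dual certificates instead lie in the orthogonal complement of such a product. That space contains matrices with a single nonzero column, so Kashin's property fails for it. Theorem 8 is the substitute.

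The closest earlier results are the product expansion theorems for random codes over finite fields, due to Kalachev and Panteleev (see [12]) and Dinur et al. (see [13]). We borrow from them the erasure of heavy rows and columns and the idea of distinguishing matrices by rank. Their counting arguments concern Hamming weight and give no norm estimates. We replace counting by a Gaussian comparison that treats all scales of singular values together and loses no logarithmic factor (Lemma 3).

There is also a consequence for sparse recovery. If supports are unrestricted, the product $AXB$ determines only matrices with $O(N)$ nonzero entries (see [14]). Dasarathy et al. (see [15]) recover a fixed $N\times N$ matrix with $d$ nonzero entries per row and column from sparse binary sketches of side $O(\sqrt{dN}\log N)$. That bound gives no compression when $d$ is proportional to $N$. Corollary 11 covers this range, for Gaussian sketches and for all such matrices at once.

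We use the following notation. The symbols $\|\cdot\|$, $\|\cdot\|_{\rm op}$, $\|\cdot\|_1$, and $\|\cdot\|_\infty$ denote the Frobenius or Euclidean norm, the spectral norm, the sum of absolute entries, and the largest absolute entry. We write $\langle X,Y\rangle=\operatorname{tr}(Y^TX)$, $A^+$ for the Moore-Penrose inverse, $[Y]_+$ for the entrywise positive part, and $P_U$ for the orthogonal projector onto $U$. For subspaces $U\subseteq R^s$ and $V\subseteq R^t$, $U\otimes V$ is the space of matrices with columns in $U$ and rows in $V$. For an index set $I$, $R^I$ is the coordinate subspace and $U_I=\{u\in U\mid u_i=0\text{ for }i\in I\}$. A scalar in a matrix inequality acts on every entry. Constants may change from line to line, and $c_0$ is absolute.

Section 2 reformulates the problem. Section 3 proves the probabilistic estimate, and the later arguments are deterministic. Section 4 treats solvability and Section 5 treats the iteration. Section 6 gives examples, and Section 7 concludes.

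## 2. Reformulating the Problem

We assume throughout that $AA^+CB^+B=C$, which is the condition for $AXB=C$ to be consistent. Put

$$D_1=D(I-A^+A),\qquad E_1=(I-BB^+)E,$$

$$P=DD^+,\quad P_1=D_1D_1^+,\quad Q=E^+E,\quad Q_1=E_1^+E_1. \tag{3}$$

The matrices in (3) are the orthogonal projectors onto

$$U=\operatorname{range}D,\quad U_1=D\ker A,\quad V=\operatorname{range}E^T,\quad V_1=E^T\ker B^T.$$

As $X$ runs over the solutions of $AXB=C$, the matrix $DXE$ runs over the affine space

$$\mathscr A=DA^+CB^+E+\mathscr L,\qquad \mathscr L=\{DWE\mid AWB=0\}.$$

**Lemma 1.** *We have $\mathscr L=U_1\otimes V+U\otimes V_1$, and the orthogonal projector onto $\mathscr L$ is*

$$\Pi(Y)=P_1YQ+PYQ_1-P_1YQ_1.$$

*Moreover, the map*

$$\mathscr G(Y)=D_1^+YE^++D^+YE_1^+-D_1^+YE_1^+ \tag{4}$$

*satisfies $A\mathscr G(Y)B=0$ and $D\mathscr G(Y)E=\Pi(Y)$.*

*Proof.* The maps $Y\mapsto P_1YQ$ and $Y\mapsto PYQ_1$ are commuting orthogonal projectors with product $Y\mapsto P_1YQ_1$. Hence $\Pi$ projects onto $U_1\otimes V+U\otimes V_1$.

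The range of $D_1^+$ lies in $\ker A$, so $AD_1^+=0$ and $DD_1^+=P_1$. Likewise $E_1^+B=0$ and $E_1^+E=Q_1$. This proves the claims about $\mathscr G$ and shows that the range of $\Pi$ lies in $\mathscr L$.

Conversely, if $AWB=0$, then $W=(I-A^+A)W+A^+AW(I-BB^+)$. Thus $DWE=D_1WE+DA^+AWE_1$ lies in $U_1\otimes V+U\otimes V_1$. □

Problem (1) therefore asks for a point of $\mathscr A$ in the box $\mathscr B=\{Z\mid F\le Z\le H\}$.

## 3. Robust Pairs of Subspaces

Everything that follows rests on one property of the pair $(U_1,V_1)$. In this section $U$ and $V$ denote general subspaces.

**Definition 2.** Let $\varepsilon,\kappa\in(0,1]$ with $\varepsilon\min(s,t)\ge1$. A pair $U\subseteq R^s$, $V\subseteq R^t$ is *$(\varepsilon,\kappa)$-robust* if

$$\|P_{U_I}XP_{V_J}\|\ge\kappa\|X\| \tag{5}$$

whenever $|I|\le\varepsilon s$, $|J|\le\varepsilon t$, and $X$ vanishes on the rows $I$ and the columns $J$ and has at most $\varepsilon s$ nonzero entries per column and $\varepsilon t$ per row.

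Robustness is preserved when $U$ or $V$ is enlarged. A union bound over supports does not prove it directly. The logarithm of the number of supports is of order $st$, while for a matrix of low rank the failure probability is only exponentially small in $s$ or $t$.

For a bounded set $T$ of matrices, let $w(T)=\mathbb E\sup_{x\in T}\langle G,x\rangle$ with $G$ Gaussian. We use three standard facts (see [17]).

* **(S1)** If $\|f(x)-f(x')\|\le b\|g(x)-g(x')\|$ for all $x,x'\in T$, then $w(f(T))\le b\,w(g(T))$. This is the Sudakov-Fernique inequality.
* **(S2)** A 1-Lipschitz function of a Gaussian matrix exceeds its mean by $\tau$ with probability at most $e^{-\tau^2/2}$.
* **(S3)** A Gaussian $u\times s$ matrix satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt u+\sqrt s$.

Put $h=\varepsilon\log(e/\varepsilon)$, so that $\varepsilon\le h\le1$. There are at most $e^{hs}$ subsets of $\{1,\dots,s\}$ of size at most $\varepsilon s$. If $\Gamma\in R^{s\times r}$ is Gaussian and $\Gamma_I$ consists of its rows in $I$, then (S2), (S3), and a union bound give

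$$\mathbb E\max_{|I|\le\varepsilon s}\|\Gamma_I\|_{\rm op}^2\le c_0(r+hs). \tag{6}$$

In the next two lemmas, $t\le s$, $\varepsilon s\ge1$, and $M\in R^{t\times t}$ is fixed with $\|M\|_{\rm op}\le1$. We let $\mathscr X$ be the set of $X\in R^{s\times t}$ with $\|X\|\le1$ and at most $\varepsilon s$ nonzero entries per column.

**Lemma 3.** *The set $\mathscr P=\{XMM^TX^T\mid X\in\mathscr X\}$ satisfies $w(\mathscr P)\le c_0h^{1/4}\sqrt s$.*

*Proof.* Let $r=\lceil\sqrt h\,s\rceil\le s$. For $X\in\mathscr X$, put $W=XM$ and write $WW^T=\sum_a\sigma_a^2\varphi_a\varphi_a^T$, with orthonormal $\varphi_a$ and decreasing $\sigma_a$. Since $\sum_a\sigma_a^2\le1$, fewer than $r$ eigenvalues exceed $1/r$. Hence

$$WW^T=\overline W\,\overline W^T+S,\qquad S=\sum_{a\le r}d_a\varphi_a\varphi_a^T,\qquad d_a=[\sigma_a^2-1/r]_+, \tag{7}$$

where $\overline W$ is $W$ with its singular values truncated at $r^{-1/2}$. We bound the widths of the two parts separately. Primes refer to a second matrix $X'\in\mathscr X$.

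The map $W\mapsto\overline W$ is the metric projection onto the convex set $\{\|W\|_{\rm op}\le r^{-1/2}\}$, so it is nonexpansive. Therefore

$$\|\overline W\,\overline W^T-\overline W'\,\overline W'^T\|\le2r^{-1/2}\|X-X'\|.$$

Applying (6) to each column, with one in place of $r$, gives $w(\mathscr X)\le c_0\sqrt{ths}\le c_0\sqrt h\,s$. By (S1), the first part of (7) has width at most $c_0h^{1/4}\sqrt s$.

For the second part, let $O=(\varphi_1,\dots,\varphi_r)$, $\Sigma=\operatorname{diag}(d_1,\dots,d_r)$, and $T=O\Sigma\in R^{s\times r}$. The columns of $T$ have lengths $d_a$, so $\|\Sigma-\Sigma'\|\le\|T-T'\|$. Since

$$S-S'=(T-T')O^T+O'\Sigma'(O-O')^T,\qquad (O-O')\Sigma'=(T-T')+O(\Sigma'-\Sigma),$$

we obtain

$$\|S-S'\|\le3\|T-T'\|. \tag{8}$$

For any $\Gamma\in R^{s\times r}$, the Cauchy-Schwarz inequality gives

$$\langle\Gamma,T\rangle\le\sum_{a\le r}\sigma_a^2\|\Gamma^T\varphi_a\|\le\Big(\sum_a\sigma_a^2\|\Gamma^T\varphi_a\|^2\Big)^{1/2}=\|\Gamma^TW\|\le\|\Gamma^TX\|.$$

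The columns of $X$ are sparse, so the last quantity is at most $\max_{|I|\le\varepsilon s}\|\Gamma_I\|_{\rm op}$. By (8), (S1), and (6), the second part has width at most $c_0\sqrt{r+hs}\le c_0h^{1/4}\sqrt s$. □

**Lemma 4.** *Let $G\in R^{u\times s}$ be Gaussian with $u\le s$, and put*

$$\Xi=\sup_{X\in\mathscr X}\Big|\,\|GXM\|-\sqrt u\,\|XM\|\,\Big|.$$

*For every $\tau>0$, we have $\Xi\le(c_0h^{1/8}+\tau)\sqrt s$ with probability at least $1-e^{-\tau^2s/2}$.*

*Proof.* We use Gaussian decoupling, as in [16]. Let $G'$ be an independent copy of $G$. The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent and Gaussian, and for symmetric $S$,

$$\operatorname{tr}(GSG^T)-\operatorname{tr}(G'SG'^T)=2\langle G_-,G_+S\rangle.$$

For $a,b\ge0$ we have $|a-b|^2\le|a^2-b^2|$. Jensen's inequality, the fact that $0\in\mathscr P$, and (S1) applied conditionally on $G_+$ now give

$$\mathbb E\,\Xi^2\le2\,\mathbb E\sup_{S\in\mathscr P}|\langle G_-,G_+S\rangle|\le4\,\mathbb E\|G_+\|_{\rm op}\,w(\mathscr P)\le c_0h^{1/4}s.$$

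Finally, $\Xi$ is a 1-Lipschitz function of $G$, so (S2) applies. □

**Theorem 5.** *(a) Given $\gamma,\varepsilon_0,\kappa_0\in(0,1]$, there are $\varepsilon,\kappa,c>0$ with the following property. Let $1/\varepsilon\le t\le s$, and let $V\subseteq R^t$ be a fixed subspace such that*$$\|P_Vx\|\ge\kappa_0\|x\|\quad\text{for all }x\text{ with at most }\varepsilon_0t\text{ nonzero entries}. \tag{9}$$

*If $U\subseteq R^s$ is a uniformly distributed subspace of dimension at least $\gamma s$, then $(U,V)$ is $(\varepsilon,\kappa)$-robust with probability at least $1-2e^{-cs}$.*

*(b) If $U\subseteq R^s$ and $V\subseteq R^t$ are independent uniformly distributed subspaces of dimensions at least $\gamma s$ and $\gamma t$, then $(U,V)$ is $(\varepsilon,\kappa)$-robust with probability at least $1-Ke^{-c\min(s,t)}$. Here $\varepsilon,\kappa,c,K$ depend only on $\gamma$.*

*Proof.* (a) Put $\tau=\kappa_0\sqrt\gamma/5$. Choose $\varepsilon\le\min(\varepsilon_0,\gamma)/2$ so small that $c_0h^{1/8}\le\tau$ and $2h\le\tau^2/4$. Fix $I$ and $J$, and let $X$ be as in Definition 2 with $\|X\|=1$.

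Since $(V_J)^\perp=V^\perp+R^J$, each row $x$ of $X$ satisfies

$$\|P_{V_J}x\|=\min_{z\in R^J}\|P_V(x-z)\|\ge\kappa_0\|x\|.$$

Thus $W=XP_{V_J}$ has $\|W\|\ge\kappa_0$, and it vanishes on the rows $I$.

By invariance, $U_I$ is a uniformly distributed subspace of $R^{I^c}$. Almost surely its dimension is $u=\dim U-|I|\ge\gamma s/2$. We may therefore realize it as the row space of the columns $I^c$ of a Gaussian matrix $G\in R^{u\times s}$. Then $\|GW\|\le\|G\|_{\rm op}\|P_{U_I}W\|$.

Apply Lemma 4 with $M=P_{V_J}$. Outside an event of probability $2e^{-\tau^2s/2}$, we have $\Xi\le2\tau\sqrt s$ and $\|G\|_{\rm op}\le3\sqrt s$. In that case, for all the matrices $X$ considered,

$$\|P_{U_I}XP_{V_J}\|\ge\frac{\kappa_0\sqrt{\gamma/2}-2\tau}{3}\ge\frac{\kappa_0\sqrt\gamma}{10}.$$

There are at most $e^{2hs}$ pairs $(I,J)$, so the total failure probability is at most $2e^{-\tau^2s/4}$.

(b) By transposition, assume that $t\le s$. Bounded values of $t$ are covered by enlarging $K$. Realize $V$ as the row space of a Gaussian matrix $G$, and apply Lemma 4 to single columns of length $t$, with $M=1$. This gives $\|G\|_{\rm op}\|P_Vx\|\ge(\sqrt{\gamma t}-\Xi)\|x\|$ for sparse $x$. Hence (9) holds with $\kappa_0=\sqrt\gamma/10$ and some $\varepsilon_0=\varepsilon_0(\gamma)$, with probability at least $1-2e^{-ct}$. Now condition on $V$ and apply (a). □

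**Corollary 6.** *For $\gamma$-generic coefficients, $(U_1,V_1)$ is $(\varepsilon,\kappa)$-robust with probability at least $1-Ke^{-c\min(s,t)}$, where all constants depend only on $\gamma$.*

*Proof.* In case (G1), the restriction of $D$ to $\ker A$ is Gaussian in an orthonormal basis. In case (G2), $U_1=\ker A$. In both cases $U_1$ is uniformly distributed and has dimension at least $\gamma s$. The same holds independently for $V_1$, with $t$ in place of $s$. □

## 4. The Solvability of the Problem

From now on, $K$ and $c$ are positive constants depending only on the robustness parameters $\varepsilon$ and $\kappa$. For $Y\in R^{s\times t}$, let $r_i$ and $l_j$ be the $\ell_1$ norms of row $i$ and column $j$, and put

$$\nu(Y)^2=\frac1t\sum_ir_i^2+\frac1s\sum_jl_j^2.$$

**Lemma 7.** *Let $(U,V)$ be any $(\varepsilon,\kappa)$-robust pair, and let $|I|\le\varepsilon s$ and $|J|\le\varepsilon t$.*

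*(a) Every $y\in U^\perp$ satisfies $\|y\|\le K\|y_{I^c}\|$ and $\sqrt s\,\|y\|\le K\|y_{I^c}\|_1$.*

*(b) There is a linear map $T:R^I\to U$ with $(Ta)_I=a$ and $\|T\|_{\rm op}\le1/\kappa$.*

*The analogues of (a) and (b) hold for $V$ and $J$.*

*(c) If $Y$ vanishes on the rows $I$ and the columns $J$, then $\|Y\|\le K(\|P_{U_I}YP_{V_J}\|+\nu(Y))$.*

*(d) Let $Y\ne0$ and $0<\theta\le\varepsilon$. Take $I$ and $J$ to be the sets of heavy rows and columns,*

$$I=\{i\mid r_i>\|Y\|_1/(\theta s)\},\qquad J=\{j\mid l_j>\|Y\|_1/(\theta t)\},$$

*and let $Y^\circ$ be $Y$ with these rows and columns replaced by zero. Then $|I|\le\theta s$, $|J|\le\theta t$, and*

$$\frac1t\sum_{i\notin I}r_i^2+\frac1s\sum_{j\notin J}l_j^2\le\frac{2\|Y\|_1^2}{\theta st},\qquad \|Y^\circ\|\le K\Big(\|P_UYP_V\|+\frac{\|Y\|_1}{\sqrt{\theta st}}\Big). \tag{10}$$

*Proof.* Applying (5) to $X=xe_1^T$ with no erased columns gives $\|P_{U_I}x\|\ge\kappa\|x\|$ for every $x$ that vanishes on $I$ and has at most $\varepsilon s$ nonzero entries. With no erased rows either, it gives $\|P_Ux\|\ge\kappa\|x\|$ for all $x\in R^I$. The map $x\mapsto P_Ux$ on $R^I$ is the adjoint of the restriction $U\to R^I$, which proves (b).

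For $y\in U^\perp$, we have $\kappa\|y_I\|\le\|P_Uy_I\|=\|P_Uy_{I^c}\|\le\|y_{I^c}\|$. This is the first part of (a). Next write $y_{I^c}=x+z$, where $x$ holds the entries exceeding $\|y_{I^c}\|_1/(\varepsilon s)$ in absolute value. Then $x$ has at most $\varepsilon s$ nonzero entries, and $\|z\|^2\le\|y_{I^c}\|_1^2/(\varepsilon s)$. Since $y_{I^c}\perp U_I$, we have $\kappa\|x\|\le\|z\|$, and the second part follows.

For (c), let $X$ hold the entries with $|Y_{ij}|>\max\{r_i/(\varepsilon t),\,l_j/(\varepsilon s)\}$. Then $X$ is as in Definition 2, and

$$\|Y-X\|^2\le\sum_{i,j}|Y_{ij}|\Big(\frac{r_i}{\varepsilon t}+\frac{l_j}{\varepsilon s}\Big)=\frac{\nu(Y)^2}{\varepsilon}.$$

Now use $\kappa\|X\|\le\|P_{U_I}YP_{V_J}\|+\|Y-X\|$.

In (d), the bounds on $|I|$ and $|J|$ and the first inequality follow from $\sum_ir_i=\sum_jl_j=\|Y\|_1$. For the second inequality, apply (c) to $Y^\circ$. Note that $P_{U_I}Y^\circ P_{V_J}=P_{U_I}YP_{V_J}$, whose norm is at most $\|P_UYP_V\|$. □

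If $P_UYP_V=0$, then $Y$ is the sum of a matrix with columns in $U^\perp$ and a matrix with rows in $V^\perp$. The next theorem shows that this can be arranged with little cancellation.

**Theorem 8 (product expansion over the reals).** *Let $(U,V)$ be $(\varepsilon,\kappa)$-robust. Every $Y$ with $P_UYP_V=0$ can be written as $Y=Y_1+Y_2$, where $P_UY_1=0$, $Y_2P_V=0$, and*

$$\sqrt s\sum_j\|Y_1e_j\|+\sqrt t\sum_i\|e_i^TY_2\|\le K\|Y\|_1. \tag{11}$$

*In particular, $\|Y_1\|_1+\|Y_2\|_1\le K\|Y\|_1$.*

*Proof.* Assume that $\|Y\|_1=1$, and take $I$, $J$, and $Y^\circ$ from Lemma 7(d) with $\theta=\varepsilon$. Then $\|Y^\circ\|\le K/\sqrt{st}$.

By Lemma 7(a), $U^\perp\cap R^I=0$. Hence $R^s=U_I\oplus U^\perp\oplus R^I$, and the first summand is orthogonal to the other two. Let $\pi$ be the projection onto $U^\perp$ in this decomposition. Outside $I$, the vector $\pi y$ agrees with $y-P_{U_I}y$. Lemma 7(a) thus gives $\|\pi\|_{\rm op}\le K$.

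Put $Y_1=\pi Y$ and $Y_2=Y-Y_1$. Clearly $P_UY_1=0$. The columns of $YP_V$ lie in $U^\perp$, where $\pi$ is the identity, so $Y_2P_V=0$.

Let $R=P_{U_I}Y$. The rows of $R$ lie in $V^\perp$, and outside the columns $J$ it agrees with $P_{U_I}Y^\circ$. Applying Lemma 7(a) to each row gives $\|R\|\le K\|Y^\circ\|$, and hence $\|R\|_1\le K$. Outside the rows $I$ we have $Y_1=Y-R$, so this part of $Y_1$ has $\ell_1$ norm at most $K$. Applying Lemma 7(a) to each column of $Y_1$ bounds the first sum in (11).

Since $\pi$ vanishes on $R^I$, outside the columns $J$ we have $Y_2=Y-\pi Y^\circ$. This part of $Y_2$ has $\ell_1$ norm at most $1+\sqrt{st}\,\|\pi Y^\circ\|\le K$. Applying Lemma 7(a) to each row of $Y_2$ bounds the second sum. □

We return to the spaces and projectors of Section 2. Put $\widetilde F=F-DA^+CB^+E$ and define

$$\Delta=\min\{\|DXE-F\|_\infty\mid AXB=C\},$$

$$\Phi=\max\left\{\max_j\frac{\|(I-P)\widetilde Fe_j\|}{\sqrt s},\ \max_i\frac{\|e_i^T\widetilde F(I-Q)\|}{\sqrt t},\ \frac{\|(I-P_1)\widetilde F(I-Q_1)\|}{\sqrt{st}}\right\}. \tag{12}$$

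**Theorem 9 (solvability criterion).** *Suppose that $(U_1,V_1)$ is $(\varepsilon,\kappa)$-robust. Then, for every $F$ and every $C$ with $AA^+CB^+B=C$,*

$$\Phi\le\Delta\le K\Phi.$$

*Proof.* By Lemma 1, the three terms in (12) are unchanged when an element of $\mathscr L$ is subtracted from $\widetilde F$. Each is at most $\|\widetilde F\|_\infty$. Hence $\Phi\le\Delta$.

By duality, $\Delta$ is the maximum of $\langle Y,\widetilde F\rangle$ over $Y\in\mathscr L^\perp$ with $\|Y\|_1\le1$. Such a $Y$ satisfies $P_1YQ=0$ and $PYQ_1=0$. The pair $(U_1,V)$ is robust, since $V\supseteq V_1$. Theorem 8 therefore gives $Y=Y_1+Y_2$ with $P_1Y_1=0$, $Y_2Q=0$, and (11).

Put $Y_3=PY_1$. Then $P_1Y_3=0$. Also $Y_2Q_1=0$, so $Y_3Q_1=PYQ_1=0$. We apply Lemma 7(a) for $V_1$, with no erased indices, to the rows of $Y_3$. Together with Minkowski's inequality, this gives

$$\|Y_3\|\le\frac K{\sqrt t}\Big(\sum_i\Big(\sum_j|(Y_3)_{ij}|\Big)^2\Big)^{1/2}\le\frac K{\sqrt t}\sum_j\|Y_3e_j\|\le\frac K{\sqrt{st}}.$$

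Finally, $Y=(I-P)Y_1+Y_2+Y_3$, so

$$\langle Y,\widetilde F\rangle=\langle Y_1,(I-P)\widetilde F\rangle+\langle Y_2,\widetilde F(I-Q)\rangle+\langle Y_3,(I-P_1)\widetilde F(I-Q_1)\rangle.$$

Each of these three terms is at most $K\Phi$. □

The equation $DXE=F$ is solvable exactly when $DY=F$ and $ZE=F$ are both solvable. Part (a) below extends this classical fact to inequalities. Part (b) concerns the nonnegative deviation studied in [4].

**Corollary 10.** *Suppose that $(U_1,V_1)$ is $(\varepsilon,\kappa)$-robust.*

*(a) Let $A$, $B$, and $C$ be zero. If $\|DY-F\|_\infty\le\sigma$ and $\|ZE-F\|_\infty\le\sigma$ for some $Y$ and $Z$, then $\|DXE-F\|_\infty\le K\sigma$ for some $X$.*

*(b) For general $A$, $B$, and $C$, suppose that $AXB=C$ and that every row and every column of $[F-DXE]_+$ has root mean square at most $\sigma$. Then some $X'$ satisfies $AX'B=C$ and $DX'E\ge F-K\sigma$.*

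*Proof.* In (a), $P_1=P$ and $Q_1=Q$. The first two terms of (12) are at most $\sigma$, and the third is at most the first.

For (b), apply Theorem 9 with right-hand sides $0$ and $[F-DXE]_+$, for which $\Phi\le\sigma$. This gives $W$ with $AWB=0$ and $DWE\ge[F-DXE]_+-K\sigma$. Take $X'=X+W$. □

**Corollary 11 (uniform recovery).** *Let $A$ and $B$ be independent and Gaussian, with $p\ge\gamma m$ and $q\ge\gamma n$. There are $\rho,c,K>0$, depending only on $\gamma$, such that the following holds with probability at least $1-Ke^{-c\min(m,n)}$. For every $X_0$, every minimizer $\widehat X$ of $\|X\|_1$ subject to $AXB=AX_0B$ satisfies*

$$\|\widehat X-X_0\|_1\le4\min_\Omega\|(X_0)_{\Omega^c}\|_1,$$

*where $\Omega$ ranges over the sets with at most $\rho m$ positions per column and $\rho n$ per row. In particular, every matrix supported on such a set is recovered exactly.*

*Proof.* By Theorem 5(b), the ranges of $A^T$ and $B$ form a robust pair with the stated probability. Let $Y=\widehat X-X_0$, so that $AYB=0$. By (11) and the Cauchy-Schwarz inequality, $\|Y_\Omega\|_1\le K\sqrt\rho\,\|Y\|_1$. This is at most $\|Y\|_1/4$ for small $\rho$. Minimality of $\widehat X$ gives $\|Y\|_1\le2\|Y_\Omega\|_1+2\|(X_0)_{\Omega^c}\|_1$, and the claim follows. □

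## 5. Iterative Method and Convergence Rate

Apply the iteration of [4] to the stacked form of (1), and write $Z=DXE$ for the current point. Its least squares step minimizes

$$\|W-[F-Z]_+\|^2+\|W+[Z-H]_+\|^2\quad\text{over }W\in\mathscr L.$$

The minimizer is $\frac12\Pi([F-Z]_+-[Z-H]_+)$. By Lemma 1, no inner iteration is needed, and the method takes the following form.

**Algorithm 12.**

*Step 0.* Given $A,B,C,D,E,F,H$, compute the generalized inverses in (4) and set
$$X_0=A^+CB^++\mathscr G\big(\tfrac12(F+H)-DA^+CB^+E\big),\qquad k:=0.$$

*Step 1.* Compute $Z_k=DX_kE$ and $Y_k=[F-Z_k]_+-[Z_k-H]_+$.

*Step 2.* Set $X_{k+1}=X_k+\frac12\mathscr G(Y_k)$ and $k:=k+1$, and return to Step 1.

In this section we assume that there are $\omega,\eta>0$ and $Z^*\in\mathscr A$ such that

$$H-F\le\omega,\qquad F+\eta\le Z^*\le H-\eta. \tag{13}$$

We put $\lambda=\omega/\eta\ge2$ and $\mathscr S=\mathscr A\cap\mathscr B$. Distances are measured in the Frobenius norm.

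**Theorem 13 (error bound).** *If $(U_1,V_1)$ is $(\varepsilon,\kappa)$-robust and (13) holds, then*

$$\operatorname{dist}(Z,\mathscr S)\le K\lambda^3\operatorname{dist}(Z,\mathscr B)\qquad\text{for all }Z\in\mathscr A.$$

*Proof.* Let $Z'$ be the point of $\mathscr S$ nearest to $Z$, and assume that $\delta=\|Z-Z'\|>0$. The optimality conditions give $Z-Z'=\Pi(\Lambda)$ for some $\Lambda$ in the normal cone of $\mathscr B$ at $Z'$. Thus $\Lambda_{ij}>0$ only if $Z'_{ij}=H_{ij}$, and $\Lambda_{ij}<0$ only if $Z'_{ij}=F_{ij}$. If $Z''$ is the point of $\mathscr B$ nearest to $Z$, then

$$\delta^2=\langle\Lambda,Z-Z'\rangle\le\langle\Lambda,Z-Z''\rangle\le\|\Lambda\|\operatorname{dist}(Z,\mathscr B).$$

It therefore suffices to prove that $\|\Lambda\|\le K\lambda^3\delta$.

Put $R=Z'-Z^*\in\mathscr L$. By (13),

$$|R_{ij}|\le\omega,\qquad \Lambda_{ij}R_{ij}\ge\eta|\Lambda_{ij}|. \tag{14}$$

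Hence $\eta\|\Lambda\|_1\le\langle\Pi(\Lambda),R\rangle\le\delta\omega\sqrt{st}$, that is,

$$\|\Lambda\|_1\le\lambda\delta\sqrt{st}. \tag{15}$$

Let $0<\theta\le\varepsilon$, to be fixed below. Apply Lemma 7(d) to $\Lambda$ and the pair $(U_1,V_1)$, with $r_i$, $l_j$, $I$, and $J$ now referring to $\Lambda$. Since $U_1\otimes V_1\subseteq\mathscr L$, we have $\|P_1\Lambda Q_1\|\le\delta$. By (10) and (15),

$$\|\Lambda^\circ\|\le K\lambda\delta/\sqrt\theta. \tag{16}$$

We next control the heavy rows. Put $b^2=\sum_{i\in I}r_i^2$. Form the matrix whose rows are $r_ie_i^TR$ for $i\in I$, and extend each of its columns to a vector of $U_1$ by the linear map of Lemma 7(b). Call the result $W$. The rows of $W$ are linear combinations of rows of $R$, so $W\in U_1\otimes V\subseteq\mathscr L$. By (14), each column of $W$ has norm at most $\omega b/\kappa$, and

$$\eta b^2\le\sum_{i\in I}\sum_j\Lambda_{ij}W_{ij}=\langle\Pi(\Lambda),W\rangle-\langle\Lambda^\circ,W\rangle-\sum_{i\notin I,\ j\in J}\Lambda_{ij}W_{ij}.$$

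Since $|J|\le\theta t$, the right side is at most

$$\frac{\omega b\sqrt t}{\kappa}\big(\delta+\|\Lambda^\circ\|+\sqrt\theta\,\|\Lambda\|\big).$$

Together with (16), this gives

$$b/\sqrt t\le K\big(\lambda^2\delta/\sqrt\theta+\lambda\sqrt\theta\,\|\Lambda\|\big). \tag{17}$$

The same argument with $U\otimes V_1$ bounds $(s^{-1}\sum_{j\in J}l_j^2)^{1/2}$. The remaining rows and columns are controlled by the first inequality in (10) and by (15). So $\nu(\Lambda)$ also satisfies the bound in (17).

Lemma 7(c), with nothing erased, now gives

$$\|\Lambda\|\le K_1\big(\lambda^2\delta/\sqrt\theta+\lambda\sqrt\theta\,\|\Lambda\|\big),$$

where $K_1$ depends only on $\varepsilon$ and $\kappa$. Choose $\sqrt\theta=\min\{\sqrt\varepsilon,\,1/(2K_1\lambda)\}$ and move the last term to the left. This yields $\|\Lambda\|\le K\lambda^3\delta$. □

**Theorem 14 (convergence).** *Suppose that $(U_1,V_1)$ is $(\varepsilon,\kappa)$-robust and (13) holds.*

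*(a) For every starting matrix with $AX_0B=C$, the iterates $X_k$ converge to a solution of (1), and*

$$\operatorname{dist}(Z_k,\mathscr S)\le(1-c\lambda^{-6})^k\operatorname{dist}(Z_0,\mathscr S).$$

*(b) If Algorithm 12 is run with the bounds $F+\eta/2$ and $H-\eta/2$, then $X_k$ solves (1) exactly for all $k\ge K\lambda^6\log(\lambda st)$. If all dimensions are at most $N$, this takes $O(\lambda^6N^3\log(\lambda N))$ arithmetic operations.*

*Proof.* (a) By Lemma 1, $AX_kB=C$ and $Z_{k+1}=Z_k+\frac12\Pi(Y_k)$. The matrix $Z_k+Y_k$ is the projection of $Z_k$ onto $\mathscr B$. For $S\in\mathscr S$, we therefore have $\langle Y_k,S-Z_k\rangle\ge\|Y_k\|^2$. Since $S-Z_k\in\mathscr L$,

$$\|Z_{k+1}-S\|^2=\|Z_k-S\|^2-\langle Y_k,S-Z_k\rangle+\tfrac14\|\Pi(Y_k)\|^2\le\|Z_k-S\|^2-\tfrac34\|Y_k\|^2.$$

Take $S$ nearest to $Z_k$. Theorem 13 gives $\|Y_k\|\ge\operatorname{dist}(Z_k,\mathscr S)/(K\lambda^3)$, which proves the stated rate. Also $\|Y_k\|\le\operatorname{dist}(Z_k,\mathscr S)$, so $\sum_k\mathscr G(Y_k)$ converges. The limit of $X_k$ satisfies (1).

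(b) The tightened system satisfies (13) with margin $\eta/2$. Step 0 makes $Z_0$ the projection of $(F+H)/2$ onto $\mathscr A$, so $\|Z_0-Z^*\|\le\omega\sqrt{st}$. By (a), after the stated number of steps $Z_k$ lies within $\eta/2$ of the tightened box. Hence $F\le Z_k\le H$. The generalized inverses are computed once, and each step uses a fixed number of matrix products. □

**Remark 15.** Suppose that the one-sided problem (2) has a solution with $\eta\le DXE-F\le\omega-\eta$, for known $\eta$ and $\omega$. Then (13) holds with $H=F+\omega$, so Theorem 14(b) produces an exact solution of (2) at the same cost. We claim no dimension-free rate for the iteration without this added upper bound.

Theorem 14 also applies to $\|DXE-F\|_\infty\le\sigma$ whenever $\sigma>0$ and $\sigma\ge(1+\beta)\Delta$ for some $\beta>0$. In this case one may take $\lambda=2(1+\beta)/\beta$. By Corollary 6, Theorems 9, 13, and 14 hold for $\gamma$-generic coefficients on a single event of the probability stated in Section 1.

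## 6. Examples

We give three exact examples that show the roles of the hypotheses and of the terms in (12). In each of them $A$, $B$, and $C$ are zero, so $\mathscr L=U\otimes V$.

**Example 16 (independence).** Let $s=t=N$ be even, let $U$ be uniformly distributed of dimension $N/2$, and let $V=U^\perp$. Each subspace is uniformly distributed, but the two are dependent. Every $Z\in U\otimes V$ has trace zero. For $F$ equal to the identity matrix, it follows that $\Delta=1$, while $\Phi\le N^{-1/2}$. Thus Theorem 9 does not follow from properties of the two factors taken separately. The same obstruction is familiar for a code and its dual.

**Example 17 (dimensions alone do not suffice).** Let $s=t=2d$, and let $U=V$ consist of the vectors whose first $d$ entries are equal. Impose $-1\le Z\le1$, except that $Z_{11}\le1/2$. Then (13) holds with $Z^*=0$ and $\lambda=4$.

Start from the matrix that equals one on the leading $d\times d$ block and zero elsewhere. Each iterate has a constant value $z_k$ on that block, and

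$$z_{k+1}-\tfrac12=\Big(1-\frac1{2d^2}\Big)\big(z_k-\tfrac12\big).$$

Halving the error takes order $d^2$ steps, although $U$ and $V$ have more than half the full dimension.

**Example 18 (the Frobenius deviation is not enough).** Let $F=fe_1^T$, where $f\in U^\perp$ and $\|f\|=\sqrt s$. Then $\Delta\ge\Phi\ge1$, whereas $\|F\|/\sqrt{st}=t^{-1/2}$. So the row and column maxima in (12) cannot be replaced by an overall mean square, even for generic coefficients.

## 7. Conclusion

For Gaussian coefficients satisfying (G1) or (G2), with high probability and for all consistent right-hand sides, formula (12) determines the smallest uniform deviation up to a constant factor. On the same event, the iteration of Huang and Ma solves the two-sided problem at a rate that depends only on $\gamma$ and on the relative margin. Both facts follow from the robustness of a random pair of subspaces.

We have not optimized the constants or the exponent 6. The results concern subspaces of proportional dimension, and the sharp dependence on $\gamma$ as $\gamma\to0$ is not determined here.
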